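# A SHORT PROOF OF THE MINIMAX-BIAS PROPERTY OF THE LEAST α-QUANTILE ESTIMATES

Claude

*Autonomous unpublished manuscript*

Consider a linear regression model whose errors have an even, strictly unimodal density and whose carriers have a nondegenerate centered elliptical distribution. Yohai and Zamar proved that, for each contamination fraction $0<\varepsilon<1/2$, some least α-quantile estimate has the smallest maximum bias among all residual admissible estimates. We give a short, self-contained proof of their theorem. The lower bound comes from one explicit contaminated distribution, with no passage to the limit, and therefore holds under a formally weaker admissibility condition. The optimal α comes from a nested family of compact sets. As a complement, we show that the lower bound, when finite, is also attained for nonelliptical carriers, by a residual admissible estimate based on an interval of quantiles and tuned to the central model.

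*AMS subject classification.* 62F35.
*Key words and phrases.* Minimax bias, regression, residual admissibility, stochastic order.

## 1. Introduction

A small group of outlying observations can move a least squares fit as far as one likes. For an estimate $\mathbf T$ designed to resist such observations, the remaining damage is measured by $B_{\mathbf T}(\varepsilon)$, the largest asymptotic bias that a fraction ε of arbitrary data can produce. Huber (1964) introduced this criterion and showed that the median optimizes it among equivariant location estimates at symmetric unimodal models.

For regression with elliptical carriers and symmetric unimodal errors, Martin, Yohai and Zamar (1989) solved the corresponding problem for M-estimates with general scale. Their solution minimizes a quantile of the absolute residuals, as does the least median of squares of Rousseeuw (1984). Yohai and Zamar (1993), cited below as YZ, proved that the solution remains optimal in the much larger class of *residual admissible* estimates. Later, Berrendero and Zamar (2001) and Berrendero, Mendes and Tyler (2007) studied the maximum bias of estimates defined by particular kinds of objective functions, without assuming ellipticity. We know of no proof of the theorem of YZ other than the original one.

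That proof applies the estimate to a sequence of contaminated distributions whose outliers escape to infinity. It extracts a convergent subsequence of estimates and compares limiting residual distributions, one of them substochastic. It also needs a point of contact between two extremal distribution functions. This is found by a perturbation argument, after a study of the uniform continuity of the residual distribution in the parameter and of its behavior at infinity (Lemmas A.2 and A.3 of YZ).

In this paper we dispense with these steps. We place the outliers exactly on a false regression hyperplane and choose the *distribution* of their leverage, by formula (10) below. The false fit then has stochastically smaller absolute residuals than all the fits in a ball around the true parameter at once, so no admissible estimate can lie in that ball. This gives the lower bound. For the upper bound, the sets of thresholds that rule out a given bias are compact and nested, and any common point gives the optimal α. Neither argument uses continuity in the regression parameter.

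Several ingredients are those of YZ: the bound $a(\varepsilon)$, the use of leverage points that agree with a false fit, the monotonicity in Lemma A.1 and the concluding comparison of quantiles. Everything needed is proved here, including the existence and the admissibility of the optimal estimate.

Section 2 fixes the model. Section 3 discusses admissibility and the least α-quantile estimates, and Section 4 states the minimax theorem. Section 5, which is not needed for that theorem, treats nonelliptical carriers. The Appendix contains the proofs.

## 2. Definitions and notation

Under the central distribution $H_0$ of $(\mathbf x,y)\in R^p\times R$,
$$y=\boldsymbol\theta_0'\mathbf x+u,$$
where $\mathbf x\sim G_0$ and $u\sim F_0$ are independent. Fix $0<\varepsilon<1/2$ and let
$$\mathscr H_\varepsilon=\{(1-\varepsilon)H_0+\varepsilon H^*:\ H^*\text{ a distribution on }R^{p+1}\}.$$
The bias of a regression and affine equivariant functional $\mathbf T$ is measured in the norm defined by an affine equivariant scatter matrix of $G_0$. We make the usual change of coordinates, after which this matrix is the identity and $\boldsymbol\theta_0=0$. The maximum bias is then
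$$B_{\mathbf T}(\varepsilon)=\sup_{H\in\mathscr H_\varepsilon}\|\mathbf T(H)\|.$$
Using the squared norm would not change the minimax estimates. When $\mathbf T(H)$ is a set, the supremum runs over all its elements, and the admissibility conditions below are required of every selection.

The assumptions are those of Theorem 4.2 of YZ.

**A1.** $F_0$ has an even density $f_0$ which is strictly unimodal, that is, strictly decreasing on $[0,\infty)$.

**A2.** $P_{G_0}(\boldsymbol\theta'\mathbf x=0)<1$ for every $\boldsymbol\theta\ne0$.

**A3.** $G_0$ is elliptical about the origin, and hence spherical in the present coordinates.

We use A3 only through the fact that the law of $\boldsymbol\theta'\mathbf x$ is determined by $\|\boldsymbol\theta\|$.

Write $F_{H,\mathbf t}(v)=P_H(|y-\mathbf t'\mathbf x|\le v)$. Under A1 the density $f_0$ is positive, so each $F_{H_0,\mathbf t}$ is continuous and strictly increasing on $[0,\infty)$ and vanishes at $0$. For a distribution function $F$ and $0<\alpha<1$, let $F^{-1}(\alpha)=\inf\{v:F(v)\ge\alpha\}$. Then
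$$F^{-1}(\alpha)\le v\iff F(v)\ge\alpha. \tag{1}$$
Inequalities between functions are understood to hold at every $v>0$.

## 3. Admissible estimates

The first definition is that of YZ.

**DEFINITION 3.1.** $\mathbf T$ is *residual admissible* on $\mathscr H_\varepsilon$ if one cannot find $H_n\in\mathscr H_\varepsilon$ and $\boldsymbol\theta\in R^p$ such that, pointwise on $(0,\infty)$,
$$F_{H_n,\mathbf T(H_n)}\to F_1,\qquad F_{H_n,\boldsymbol\theta}\to F_2,\qquad F_1<F_2, \tag{2}$$
with all the functions in (2) continuous on $(0,\infty)$. The limits may be substochastic.

YZ motivate this definition by the case of a constant sequence. That case is all our lower bound needs.

**DEFINITION 3.2.** $\mathbf T$ is *pointwise admissible* on $\mathscr H_\varepsilon$ if one cannot find $H\in\mathscr H_\varepsilon$ and $\boldsymbol\theta\in R^p$ such that $F_{H,\mathbf T(H)}<F_{H,\boldsymbol\theta}$, with both functions continuous on $(0,\infty)$.

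Every residual admissible estimate is pointwise admissible.

**DEFINITION 3.3.** The *least α-quantile estimate* $\mathbf T_\alpha(H)$ is the set of minimizers of $F^{-1}_{H,\mathbf t}(\alpha)$ over $\mathbf t\in R^p$.

Since it is defined through the residuals, $\mathbf T_\alpha$ is regression and affine equivariant. The next two lemmas serve only to show that it exists and belongs to the class under study.

**LEMMA 3.1.** *For every distribution $H$ and every $0<\alpha<1$, the set $\mathbf T_\alpha(H)$ is nonempty.*

**LEMMA 3.2.** *If* A1 *holds and $\varepsilon<\alpha<1-\varepsilon$, then $\mathbf T_\alpha$ is residual admissible on $\mathscr H_\varepsilon$.*

The proof of Lemma 3.1 takes pointwise, possibly infinite, limits of linear functions. This device is known from the theory of exponential families [Geyer (1990), Eck and Geyer (2018)].

## 4. The minimax result

Put
$$L=(1-\varepsilon)F_{H_0,0},\qquad U_{\boldsymbol\theta}=(1-\varepsilon)F_{H_0,\boldsymbol\theta}+\varepsilon .$$
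These describe the worst case for the true fit and the best case for the fit $\boldsymbol\theta$:
$$F_{H,0}\ge L\quad\text{and}\quad F_{H,\boldsymbol\theta}\le U_{\boldsymbol\theta}\qquad\text{for all }H\in\mathscr H_\varepsilon. \tag{3}$$
Under A1,
$$U_{\boldsymbol\theta}-L\ \text{ is continuous on }[0,\infty),\text{ equals }\varepsilon\text{ at }0\text{ and tends to }\varepsilon\text{ at }\infty. \tag{4}$$
The bound of YZ is
$$a(\varepsilon)=\sup\{\|\boldsymbol\theta\|:U_{\boldsymbol\theta}\ge L\}\in[0,\infty]. \tag{5}$$
The following two theorems contain their Theorems 4.1 and 4.2.

**THEOREM 4.1.** *Assume* A1, *and let $G_0$ be arbitrary. If $\mathbf T$ is pointwise admissible on $\mathscr H_\varepsilon$, in particular if it is residual admissible, then $B_{\mathbf T}(\varepsilon)\ge a(\varepsilon)$.*

**THEOREM 4.2.** *Assume* A1–A3. *There is $\alpha^*\in(\varepsilon,1-\varepsilon)$ such that $\mathbf T_{\alpha^*}$ is residual admissible on $\mathscr H_\varepsilon$, $\mathbf T_{\alpha^*}(H_0)=\{0\}$ and*
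$$B_{\mathbf T_{\alpha^*}}(\varepsilon)=a(\varepsilon).$$
*Hence $\mathbf T_{\alpha^*}$ is minimax bias among the residual admissible estimates, and also among the pointwise admissible ones. If $a(\varepsilon)=\infty$, one may take $\alpha^*=1/2$. Otherwise there is $v^*>0$ such that*
$$U_{\mathbf t}(v^*)<L(v^*)\qquad\text{whenever }\|\mathbf t\|>a(\varepsilon), \tag{6}$$
*and one may take $\alpha^*=L(v^*)$ for any such $v^*$.*

A remark after the proof identifies this $\alpha^*$ with the value given by YZ.

The weaker hypothesis also makes Theorem 4.1 easier to apply. Suppose that $\mathbf T(H)$ minimizes $J_H(F_{H,\mathbf t})$ over $\mathbf t$, where $J_H(F_1)>J_H(F_2)$ for all distribution functions $F_1<F_2$ on $[0,\infty)$ that are continuous on $(0,\infty)$. Then $\mathbf T$ is pointwise admissible by definition. The criterion may depend on $H$ in any way, for example through an auxiliary scale, and its behavior along sequences need not be examined.

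## 5. Nonelliptical carriers

YZ leave open whether $a(\varepsilon)$ can be attained without A3. It can, if one quantile is replaced by an interval of quantiles.

Assume A1 and $a(\varepsilon)<\infty$. Choose $0<v_1<v_2$ such that
$$L(v_1)=\varepsilon,\qquad U_{\boldsymbol\theta}(v_2)\ge1-\varepsilon\quad\text{whenever }\|\boldsymbol\theta\|\le a(\varepsilon)+1. \tag{7}$$
Every large $v_2$ will do, because the absolute residuals concerned are at most $|u|+(a(\varepsilon)+1)\|\mathbf x\|$. With $V=[v_1,v_2]$, define
$$J(F)=\sup_{v\in V}\frac{F^{-1}(L(v))}{v},\qquad \mathbf T_V(H)=\arg\min_{\mathbf t}J(F_{H,\mathbf t}). \tag{8}$$
Like $\alpha^*$, the tuning quantities $L$ and $V$ depend on ε and on the central model. Once they are fixed, $\mathbf T_V$ is regression, affine and scale equivariant.

**THEOREM 5.1.** *Assume* A1, A2 *and $a(\varepsilon)<\infty$. Then $\mathbf T_V(H)$ is nonempty for every $H$, $\mathbf T_V$ is residual admissible on $\mathscr H_\varepsilon$, $\mathbf T_V(H_0)=\{0\}$ and $B_{\mathbf T_V}(\varepsilon)=a(\varepsilon)$.*

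## APPENDIX

**PROOF OF LEMMA 3.1.** Let $q=\inf_{\mathbf t}F^{-1}_{H,\mathbf t}(\alpha)$. Among the sequences $(\mathbf t_n)$ with $q_n=F^{-1}_{H,\mathbf t_n}(\alpha)\to q$, choose one for which the subspace
$$S=\{\mathbf x:\mathbf t_n'\mathbf x\text{ has a finite limit}\}$$
has the largest dimension. On $S$ the limit is linear, so it equals $\mathbf t'\mathbf x$ for some $\mathbf t\in R^p$. Off $S$ we have $|\mathbf t_n'\mathbf x|\to\infty$, since otherwise a subsequence would enlarge $S$.

Thus a point that lies in infinitely many of the sets $\{|y-\mathbf t_n'\mathbf x|\le q_n\}$ has $\mathbf x\in S$ and satisfies $|y-\mathbf t'\mathbf x|\le q$. Each of these sets has probability at least α, so $F_{H,\mathbf t}(q)\ge\alpha$ by Fatou's lemma. By (1), $\mathbf t\in\mathbf T_\alpha(H)$. □

**PROOF OF LEMMA 3.2.** Suppose that (2) holds for a selection $\mathbf T$ of $\mathbf T_\alpha$. Since $(1-\varepsilon)F_{H_0,\boldsymbol\theta}\le F_2\le U_{\boldsymbol\theta}$,
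$$F_2(0+)\le\varepsilon,\qquad F_2(\infty)\ge1-\varepsilon. \tag{9}$$
So the equation $F_2=\alpha$ has a largest root, and there $F_1<\alpha$. At a slightly larger point $v$ we have $F_1(v)<\alpha<F_2(v)$. For large $n$, (1) gives
$$F^{-1}_{H_n,\boldsymbol\theta}(\alpha)\le v<F^{-1}_{H_n,\mathbf T(H_n)}(\alpha),$$
which contradicts the definition of $\mathbf T_\alpha$. □

The two bias bounds use a single auxiliary fact. It is Lemma A.1 of YZ, a strict one-dimensional form of the inequality of Anderson (1955).

**LEMMA A.1.** *Assume* A1 *and fix $v>0$ and $\boldsymbol\theta$. Then $F_{H_0,\lambda\boldsymbol\theta}(v)$ is strictly decreasing in $\lambda\ge0$, unless $\boldsymbol\theta'\mathbf x=0$ almost surely, in which case it is constant.*

**PROOF.** Since $f_0$ is even, $F_{H_0,\lambda\boldsymbol\theta}(v)=E\,h(\lambda|\boldsymbol\theta'\mathbf x|)$, where $h(c)=\int_{c-v}^{c+v}f_0$. For $0\le c_1<c_2$,
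$$h(c_2)-h(c_1)=\int_{c_1}^{c_2}\big[f_0(s+v)-f_0(|s-v|)\big]\,ds<0. \qquad\square$$

**PROOF OF THEOREM 4.1.** Let $0\le b<a(\varepsilon)$. It suffices to find $H\in\mathscr H_\varepsilon$ with $\|\mathbf T(H)\|>b$.

By (5) there is $\boldsymbol\theta$ with $\|\boldsymbol\theta\|>b$ and $U_{\boldsymbol\theta}\ge L$. Shrinking $\boldsymbol\theta$ slightly, we may assume by Lemma A.1 that
$$g=(U_{\boldsymbol\theta}-L)/\varepsilon>0.$$
(If $\boldsymbol\theta'\mathbf x=0$ almost surely, then $g\equiv1$ already.) Define
$$M(v)=\frac{v}{1+v}\,\inf_{w\ge v}g(w),\qquad v\ge0. \tag{10}$$
By (4), the infimum is a continuous nondecreasing function of $v$ with limit $1$. Hence $M$ is a continuous distribution function on $[0,\infty)$, and $M<g$.

Let $W$ have distribution function $M$, let $\mathbf e=\boldsymbol\theta/\|\boldsymbol\theta\|$, and let $H=(1-\varepsilon)H_0+\varepsilon H^*$, where $H^*$ is the law of
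$$\mathbf x^*=\frac{W\mathbf e}{\|\boldsymbol\theta\|-b},\qquad y^*=\boldsymbol\theta'\mathbf x^*.$$
The residual of $(\mathbf x^*,y^*)$ at $\boldsymbol\theta$ is zero. At any $\mathbf t$ with $\|\mathbf t\|\le b$ it is $cW$, where $c=(\|\boldsymbol\theta\|-\mathbf t'\mathbf e)/(\|\boldsymbol\theta\|-b)\ge1$. For such $\mathbf t$ and all $v>0$, Lemma A.1 gives
$$
\begin{aligned}
F_{H,\mathbf t}(v)&=(1-\varepsilon)F_{H_0,\mathbf t}(v)+\varepsilon M(v/c)\\
&\le L(v)+\varepsilon M(v)<L(v)+\varepsilon g(v)=U_{\boldsymbol\theta}(v)=F_{H,\boldsymbol\theta}(v).
\end{aligned}
$$
Both ends are continuous on $(0,\infty)$. Pointwise admissibility therefore forces $\|\mathbf T(H)\|>b$. □

**PROOF OF THEOREM 4.2.** Write $a=a(\varepsilon)$ and suppose first that $a<\infty$. By A3, $U_{\mathbf t}$ depends only on $r=\|\mathbf t\|$; call it $U_r$. By A2 and Lemma A.1, $U_r(v)$ is strictly decreasing in $r$ for each $v>0$. The sets
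$$K_r=\{v>0:U_r(v)\le L(v)\},\qquad r>a,$$
are therefore nested. They are nonempty by (5) and compact by (4), so they have a common point $v^*$. This point satisfies (6), since $U_{\mathbf t}(v^*)<U_r(v^*)\le L(v^*)$ for $a<r<\|\mathbf t\|$.

Now take any $v^*$ satisfying (6) and put $\alpha^*=L(v^*)$. Since $U_{\mathbf t}\ge\varepsilon$ and $L<1-\varepsilon$, we have $\varepsilon<\alpha^*<1-\varepsilon$. For $H\in\mathscr H_\varepsilon$ and $\|\mathbf t\|>a$, (3) and (6) yield
$$F_{H,\mathbf t}(v^*)<\alpha^*\le F_{H,0}(v^*).$$
By (1), $F^{-1}_{H,0}(\alpha^*)\le v^*<F^{-1}_{H,\mathbf t}(\alpha^*)$, so $\mathbf t\notin\mathbf T_{\alpha^*}(H)$. Thus $B_{\mathbf T_{\alpha^*}}(\varepsilon)\le a$. If $a=\infty$, this inequality holds trivially with $\alpha^*=1/2$.

In both cases $\mathbf T_{\alpha^*}$ exists and is residual admissible by Lemmas 3.1 and 3.2, and Theorem 4.1 gives equality and minimaxity. Finally, $F_{H_0,\mathbf t}<F_{H_0,0}$ for $\mathbf t\ne0$ by A2 and Lemma A.1, so admissibility implies $\mathbf T_{\alpha^*}(H_0)=\{0\}$. □

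**REMARK.** Let $a<\infty$. By dominated convergence $U_r(v)$ is continuous in $r$, so $U_a\ge L$, and (6) implies $U_a(v^*)=L(v^*)$. The converse follows from Lemma A.1. The points $v^*$ are thus exactly the points of contact in equation (28) of YZ, and $\alpha^*$ is the value in their equation (50).

**PROOF OF THEOREM 5.1.** The functional $J$ is finite, and by (1),
$$J(F)\le s\iff F(sv)\ge L(v)\ \text{ for all }v\in V. \tag{11}$$
For existence, choose $(\mathbf t_n)$ and $\mathbf t$ as in the proof of Lemma 3.1, with $J(F)$ in place of $F^{-1}(\alpha)$. That argument, applied to the sets $\{|y-\mathbf t_n'\mathbf x|\le q_nv\}$, gives $F_{H,\mathbf t}(qv)\ge L(v)$ for each $v\in V$. So $\mathbf t\in\mathbf T_V(H)$.

For admissibility, suppose that (2) holds for a selection $\mathbf T$ of $\mathbf T_V$, and put
$$\phi_i(s)=\min_{v\in V}\,[F_i(sv)-L(v)],\qquad s>0,\quad i=1,2.$$
These functions are continuous and nondecreasing, and $\phi_1<\phi_2$. Since $\varepsilon<L(v_2)<1-\varepsilon$, (9) gives $\phi_2(0+)<0<\phi_2(\infty)$. As in Lemma 3.2, there is $s$ with $\phi_1(s)<0<\phi_2(s)$. The convergence in (2) is uniform on $[sv_1,sv_2]$, because the functions are monotone and their limits continuous. By (11), for large $n$,
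$$J(F_{H_n,\boldsymbol\theta})\le s<J(F_{H_n,\mathbf T(H_n)}),$$
contradicting (8). Hence $\mathbf T_V$ is residual admissible, and $\mathbf T_V(H_0)=\{0\}$ follows as in Theorem 4.2.

For the bias, let $H\in\mathscr H_\varepsilon$ and $\|\mathbf t\|>a(\varepsilon)$. Choose $\boldsymbol\theta=\lambda\mathbf t$ with $0<\lambda\le1$ and $a(\varepsilon)<\|\boldsymbol\theta\|\le a(\varepsilon)+1$. By (5) there is $v>0$ with
$$\varepsilon\le U_{\boldsymbol\theta}(v)<L(v)<1-\varepsilon,$$
and (7) shows that $v\in V$. By (3) and Lemma A.1, $F_{H,\mathbf t}(v)\le U_{\boldsymbol\theta}(v)<L(v)$, while $F_{H,0}\ge L$. So (11) gives $J(F_{H,0})\le1<J(F_{H,\mathbf t})$, and $\mathbf t\notin\mathbf T_V(H)$. Therefore $B_{\mathbf T_V}(\varepsilon)\le a(\varepsilon)$, with equality by Theorem 4.1. □
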